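\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{When Is Empirical Success Minimax?\\ Treatment Choice, Social Interaction, and Reflection Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the finite action problems in which choosing the action with the highest estimated welfare is asymptotically minimax regret.
Each problem defines a polytope whose squared distances are the variances of the estimated welfare contrasts.
We prove that the rule is optimal in every local neighborhood if and only if the vertices of this polytope form an orbit of a finite reflection group.
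For simultaneous binary decisions the contrasts must form a root system, and a general optimality claim in the literature is false.
Under social interaction with many covariate cells, the maximum regret of the rule can be about 2.35 times the minimax value, and a two-step rule closes the gap.

\medskip\noindent
\textit{Keywords:} empirical success rule, minimax regret, social interaction, reflection groups.\\
\textit{JEL Classification:} C01, C44.
\end{abstract}

\section{Introduction}

A policy maker who has run an experiment will usually adopt whichever option did best in it. With two options this habit is well founded. It is the empirical success rule of Manski (2004), and Hirano and Porter (2009) show that no rule has smaller maximum regret in large samples. Social interaction, however, creates more than two options even when the treatment is binary. Job search assistance can displace untreated job seekers (Cr\'epon et al., 2013), so one has to decide what share of a labor market to assist and who should make up that share.

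Han, Owusu and Shin (2022), henceforth HOS, formulate this problem and propose the multinomial empirical success (MES) rule, which selects the action with the highest estimated welfare. They split the choice into pairwise decisions, add up the pairwise regrets, and conclude that the rule is asymptotically minimax. They also state that the argument covers any choice among finitely many actions. Since the rule is the default in applied work, it matters how far its optimality really extends.

The answer is geometric. Represent the actions by points, so that the squared distance between two points is the asymptotic variance of the corresponding estimated contrast, and take their convex hull. We call this polytope \emph{reflective} if the perpendicular bisector of each edge is a mirror of the whole polytope. We evaluate rules by their maximum regret over Hellinger neighborhoods, with radius proportional to $r/\sqrt n$, of a state where the actions tie. The criterion of Hirano and Porter is the case $r=\infty$. With two actions, the polytope is a segment and empirical success is optimal for every $r$.

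The paper makes three contributions. First, we prove a dichotomy for every finite action problem in a regular parametric model. If the polytope is reflective, the MES rule is minimax for every $r\in(0,\infty]$. Otherwise it fails to be minimax for all sufficiently small $r$. No symmetry is assumed: the symmetry group is constructed from the optimality of the rule. Coxeter's classification of finite reflection groups then lists all the problems with the first property.

Second, we study the additive loss of HOS under their own criterion, $r=\infty$. Their optimality theorem already fails with three treatment ratios. Once two contrasts have a correlation other than $0$ or $\pm1$, deciding each contrast by its estimated sign is suboptimal for almost every weighting of the decisions.

Third, we show that social interaction changes how covariates should be used. Without interaction, applying empirical success cell by cell is optimal. With interaction and many cells, it can need 5.5 times the sample size of the best rule to reach the same maximum regret. We give a simple rule that is optimal to first order.

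After a review of earlier work, section 2 sets up the decision problem. Section 3 states the classification and applies it. Section 4 treats $r=\infty$, and section 5 concludes. The appendix contains the proofs.

\subsection{Related Literature}

Exact optimality results for empirical success have been proved one class of problems at a time. Bahadur and Goodman (1952), Lehmann (1966) and Eaton (1967) treat selection and ranking under permutation symmetry. Eaton and Perlman (1977) extend the underlying inequalities to reflection groups, and the sufficiency half of our main theorem follows this tradition. Lehmann (1957) studies products of binary decisions. Stoye (2009) solves the finite sample problem with two treatments and shows that it separates across unrestricted covariate cells. Chen and Guggenberger (2025) extend his matched-sample rule to many treatments.

The closest negative result is in Joo (2025). He characterizes the minimax regret rule for selecting one of several Gaussian arms and finds that it departs from empirical success when three or more arms have unequal variances. We allow an arbitrary polytope of actions, as covariates and additive losses require, and obtain a necessary and sufficient condition. To our knowledge the necessity is new. It has two relatives in geometry. Steerneman (1990) singles out reflection groups by the orderings they induce, starting from a given group. Manecke and Sanyal (2024) exploit the fact that adjacent vertices of an inscribed polytope are mirror images, and we use a similar observation.

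Kitagawa and Tetenov (2018) and Athey and Wager (2021) establish optimal regret rates for empirical welfare maximization. Viviano (2025) and Viviano and Rudder (2026) give regret guarantees under interference. Those results concern rates, whereas we ask when the minimax value itself is attained.

\section{Framework}

A policy maker observes $n$ independent draws from $Q_\theta$, where $\theta$ lies in an open subset of $\R^d$. She chooses, possibly at random, an action $m$ from a finite set and obtains welfare $U(m,\theta)$. The regret of a rule $\delta_n$ is
\[
R_n(\delta_n,\theta):=\max_m U(m,\theta)-E_\theta\, U(\delta_n,\theta).
\]

\begin{assum}\label{as:1}
The model is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and nonsingular information $I_0$. The estimator $\hat\theta_n$ is best regular:
$\sqrt n(\hat\theta_n-\theta_0)=I_0^{-1}n^{-1/2}\sum_i\dot\ell(\omega_i)+o_P(1)$ under $\theta_0$.
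\end{assum}

\begin{assum}\label{as:2}
Each $U(m,\cdot)$ is differentiable at $\theta_0$, and $U(m,\theta_0)$ does not depend on $m$.
\end{assum}

Both assumptions are maintained throughout. As in HOS, we localize at a state where the actions tie. The MES rule picks a maximizer of $U(m,\hat\theta_n)$.

\begin{exmp}[Treatment ratios and covariates]\label{ex:social}
A population has $L$ covariate cells with shares $p_l$, and the feasible aggregate treatment ratios are $\pi_1,\dots,\pi_K$. Interactions are anonymous (Manski, 2013), so the mean outcome $\mu_{ktl}$ depends only on the ratio $\pi_k$, the person's own treatment $t$, and the cell $l$. An action is a vector of cell treatment rates $q$, taken from a finite list, with $\sum_lp_lq_l=\pi_k$ for some $k$. Its welfare is
\[
\textstyle\sum_l p_l\{(1-q_l)\mu_{k0l}+q_l\mu_{k1l}\}.
\]
The parameter is the unrestricted vector of means, and each ratio is tried in its own independent sample. When $L=1$, the policy maker chooses only the ratio.
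\end{exmp}

\begin{exmp}[Additive loss]\label{ex:add}
There are $J$ binary decisions with welfare contrasts $\gamma_j(\theta)$ that vanish at $\theta_0$. An action is $m\in\{0,1\}^J$ and $U(m,\theta)=\sum_jm_j\gamma_j(\theta)$. Regret is then the sum of the $J$ binary regrets, and the MES rule sets $m_j=\one\{\gamma_j(\hat\theta_n)>0\}$. HOS take the $\gamma_j$ to be the pairwise contrasts among $K$ ratios. They could also be population-weighted treatment effects in $J$ cells, estimated from one regression.
\end{exmp}

Put $\theta_n(h):=\theta_0+I_0^{-1/2}h/\sqrt n$. The Hellinger distance between $Q_{\theta_n(h)}$ and $Q_{\theta_0}$ is asymptotically proportional to $|h|/\sqrt n$, so the neighborhoods $B_r:=\{h\in\R^d:|h|\le r\}$ do not depend on the parametrization. For $r\in(0,\infty]$ we evaluate a sequence of rules by
\begin{equation}\label{eq:crit}
\sup_{H\subset B_r,\ H\text{ finite}}\ \limsup_{n\to\infty}\ \max_{h\in H}\sqrt n\,R_n(\delta_n,\theta_n(h)).
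\end{equation}

Let $a_m:=I_0^{-1/2}\nabla_\theta U(m,\theta_0)$, let $A$ be the set of these vectors, and let $P$ be its convex hull. We call $P$ the \emph{welfare polytope}. The asymptotic variance of the estimated contrast between actions $m$ and $\tilde m$ is $|a_m-a_{\tilde m}|^2$.

In the limit experiment we observe $X=h+Z$ with $Z\sim N(0,I)$. A rule $\delta$ chooses $a\in A$ with probability $\delta_a(X)$. With $\sigma(h):=\max_{a\in A}a'h$, its regret is
\[
R(\delta,h):=\textstyle\sum_{a\in A}\{\sigma(h)-a'h\}\,E_h\delta_a(X).
\]
For almost every $x$, the function $a\mapsto a'x$ has a unique maximizer $a(x)$, which is a vertex of $P$. The MES rule chooses $a(X)$. Define
\[
R(h):=\sigma(h)-h'E_h\,a(X),\qquad
\bar R_r:=\sup_{h\in B_r}R(h),\qquad
V_r:=\inf_\delta\sup_{h\in B_r}R(\delta,h).
\]

\begin{lemma}\label{lem:limit}
Criterion \eqref{eq:crit} equals $\bar R_r$ for the MES rule. Its minimum over all sequences is $V_r$, and it is attained by a sequence whose scaled regret converges at every $h$.
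\end{lemma}

We therefore say that the MES rule is \emph{minimax at radius $r$} if $\bar R_r=V_r$. Using $\liminf$ and convergent sequences of rules, as HOS do, gives the same two values.

\section{Optimality of the MES Rule}

The polytope $P$ is \emph{reflective} if, for every edge $[a,b]$, the reflection in the hyperplane $\{x:|x-a|=|x-b|\}$ maps $P$ onto itself. In terms of variances of contrasts, this says that
\begin{equation}\label{eq:refl}
c+\frac{|c-a|^2-|c-b|^2}{|a-b|^2}\,(a-b)\quad\text{is a vertex whenever $c$ is a vertex.}
\end{equation}

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The MES rule is minimax at every radius $r\in(0,\infty]$.
\item[(ii)] The MES rule is minimax along some sequence of radii tending to zero.
\item[(iii)] The welfare polytope is reflective.
\item[(iv)] After a translation, the vertices of the welfare polytope form a single orbit of a finite group generated by orthogonal reflections.
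\end{enumerate}
\end{theorem}

Statement (iv) yields an explicit list (Coxeter, 1934; Humphreys, 1990, chapter 2). The problem must split into independent subproblems, and the vertices of each subproblem must be one of the following:
\begin{itemize}
\item all permutations of a fixed vector (type $A$), which covers selecting the best one, selecting the best few, and ranking, when the estimates are equally precise and independent;
\item all permutations of a fixed vector combined with arbitrary sign changes (type $B$) or an even number of sign changes (type $D$);
\item an orbit of a dihedral group in the plane, or of one of the six exceptional groups $H_3$, $H_4$, $F_4$, $E_6$, $E_7$, $E_8$.
\end{itemize}
Apart from components of dimension at most eight, then, the classical symmetric ranking problems and their signed versions are the only ones that inherit the two-action result at every radius. With Gaussian data of known covariance and linear welfare, the limit experiment is exact and the theorem holds in finite samples.

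The proof rests on a description of the priors that justify empirical success. Call a unit vector $e$ an \emph{edge direction} if it is parallel to an edge of $P$. A compactly supported prior $\lambda$ is \emph{balanced} if, for every edge direction $e$, the signed measure
\[
(e'h)\exp(-|h|^2/2)\,\lambda(dh)
\]
becomes zero when it is projected orthogonally onto $e^\perp$.

\begin{lemma}\label{lem:bal}
(i) The MES rule is Bayes for a compactly supported prior if and only if the prior is balanced.
(ii) Suppose that every sequence in $B_r$ along which $R(h)\to\bar R_r$ is bounded. Then the MES rule is minimax at radius $r$ if and only if some balanced prior is supported on the maximizers of $R$ over $B_r$.
\end{lemma}

Balance alone does not restrict $P$, since the uniform prior on a sphere is always balanced. The restriction comes from where the maximizers lie. For small $r$ they lie on the boundary of $B_r$, and a balanced prior on a sphere must be invariant under reflection along every edge direction. As $r\to0$ the maximizers point toward vertices of $P$, and the symmetry passes from the prior to the polytope.

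\subsection{Application 1: Additively Separable Loss}

In Example \ref{ex:add}, let $g_j:=I_0^{-1/2}\nabla\gamma_j(\theta_0)$. Then $P$ is the sum of the segments $[0,g_j]$. Dropping zero vectors and merging parallel ones, by adding their lengths, changes $P$ only by a translation. We may thus take the $g_j$ to be nonzero and pairwise nonparallel.

\begin{cor}\label{cor:root}
Under additive loss, the MES rule is minimax at every radius if and only if $\{\pm g_j\}$ is a root system, in the sense that
\[
g_k-2\,\frac{g_j'g_k}{|g_j|^2}\,g_j\in\{\pm g_1,\dots,\pm g_J\}\qquad\text{for all }j,k.
\]
For the pairwise contrasts among $K$ actions with affinely independent gradients, this holds if and only if all the contrasts have the same asymptotic variance.
\end{cor}

This has a consequence for experimental design. Suppose that $K\ge3$ ratios are tried independently with sample shares $\alpha_k$, and that the estimated welfare of ratio $k$ has asymptotic variance $v_k/\alpha_k$ with $v_k>0$. The only design that makes the MES rule minimax at every radius has $\alpha_k$ proportional to $v_k$.

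\subsection{Application 2: Covariate-dependent Treatment Rules}

Without social interaction, each cell can be treated or not regardless of the others. If the cell effects are unrestricted and estimated independently, $P$ is a rectangular box. A box is reflective whatever the cell sizes and variances, which agrees with the separation result of Stoye (2009). Social interaction ties the cells together through the aggregate ratio.

\begin{cor}\label{cor:social}
In Example \ref{ex:social}, suppose that at least two aggregate ratios are available. The MES rule is minimax at every radius if and only if all contrasts between distinct vertices of $P$ have the same asymptotic variance.
\end{cor}

Equidistant points are affinely independent, so the condition leaves little room for targeting. Suppose that one option is to treat nobody and that the others are to treat any two of four equal cells. The policies $\{1,2\}$ and $\{3,4\}$ have the same average as $\{1,3\}$ and $\{2,4\}$. The condition therefore fails for all outcome variances and all sampling designs.

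\section{Unrestricted Local Alternatives}

Theorem \ref{thm:main} shows that reflectivity is sufficient at $r=\infty$, but its converse uses small radii. We now show that the failures in both applications also occur at $r=\infty$, and that they can be large. Let $\Phi$ and $\varphi$ be the standard normal distribution and density functions, and put
\[
\psi(t):=|t|\,\Phi(-|t|).
\]
On $(0,\infty)$ we have $\psi'(0+)=1/2$, $\psi'(\infty)=0$ and $\psi''(t)=(t^2-2)\varphi(t)$. Hence $\psi'$ has a single positive zero $\tau\approx0.7518$, and $\psi$ is maximized exactly at $\pm\tau$, with $\psi(\tau)\approx0.16997$.

\begin{prop}\label{prop:counter}
Let three ratios have independent welfare estimates with asymptotic variances $1$, $1$ and $\zeta$. For all sufficiently small $\zeta\ge0$, the MES rule is not minimax at $r=\infty$ for the sum of the three pairwise regrets.
\end{prop}

This contradicts Theorem 4 in the September 2022 version of HOS. Their argument bounds each component of the risk along its own line in the parameter space and then adds the bounds. The components must be evaluated at a common state, however, and the maximum of a sum can be smaller than the sum of the maxima.

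The next theorem shows that failure is typical. Write $g_j=w_ju_j$, where $w_j>0$ and the $u_j$ are pairwise nonparallel unit vectors. Then $u_j'u_k$ is the correlation between two estimated contrasts. Changing the importance of the decisions, for instance the population shares of the cells, changes $w$ alone.

\begin{theorem}\label{thm:generic}
Consider additive loss at $r=\infty$. If the contrasts are uncorrelated, the MES rule is minimax for every $w$. Otherwise it is not minimax for Lebesgue almost every $w\in(0,\infty)^J$, and it is not minimax for any $w$ if in addition the $u_j$ are linearly independent.
\end{theorem}

To measure the cost of social interaction, return to Example \ref{ex:social} with $L$ equal cells. Fix the ratios, with $\pi_1=0$ and with $\mathcal K:=\{k:0<\pi_k<1\}$ nonempty. An action $(k,S)$ consists of a ratio and a set $S$ of $\pi_kL$ cells to treat. Suppose that each sample is spread evenly over the cells and that outcome variances at $\theta_0$ do not depend on the cell. Before standardization, the limit experiment then consists of independent observations
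\[
X_{ktl}\sim N(h_{ktl},\,Lv_{kt}),
\]
for fixed $v_{kt}>0$ and for those $t$ that occur at ratio $\pi_k$. For $k\in\mathcal K$, put $s_k:=(v_{k0}+v_{k1})^{1/2}$.

The \emph{two-step rule} sets aside a fraction $L^{-1/3}$ of the data. It uses empirical success on the rest to select a set $\hat S_k$ for each ratio. It then chooses among the $K$ actions $(k,\hat S_k)$ by empirical success on the data set aside.

\begin{theorem}\label{thm:many}
Let $L\to\infty$ through values for which every $\pi_kL$ is an integer.
\begin{enumerate}
\item[(i)] $\bar R_\infty=(1+o(1))\sqrt L\,\max_{k\in\mathcal K}s_k\,\varphi(\Phi^{-1}(\pi_k))$.
\item[(ii)] $V_\infty$ is of exact order $\sqrt L$, and $V_\infty\le(1+o(1))\sqrt L\,\psi(\tau)\max_{k\in\mathcal K}s_k$. The maximum regret of the two-step rule is $V_\infty+O(L^{1/6})$.
\item[(iii)] If the ratios are $\{0,\tfrac12\}$ or $\{0,\tfrac12,1\}$, then $\bar R_\infty/V_\infty\to\varphi(0)/\psi(\tau)\approx2.347$.
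\end{enumerate}
\end{theorem}

Regret scales as $n^{-1/2}$, so part (iii) corresponds to a factor of about 5.5 in sample size. Within a given ratio the polytope is reflective, and empirical success is exactly minimax. The loss arises across ratios. The best estimated policy at a ratio with many targeting options suffers from a winner's curse (Andrews, Kitagawa and McCloskey, 2024), while treating nobody does not. Sample splitting is a familiar remedy, and Theorem \ref{thm:main} supplies the lower bound which shows that it is enough.

\section{Conclusion}

Empirical success is minimax regret in every local neighborhood exactly when the welfare polytope is the convex hull of an orbit of a finite reflection group. Two treatments, equally precise arms and independent covariate cells all satisfy this condition. Correlated binary decisions and targeting under social interaction typically violate it, and in the latter case the loss can be large.

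Two questions remain open. We have not proved that minimaxity at the single radius $r=\infty$ forces reflectivity. Theorem \ref{thm:generic} settles this for additive losses only up to a null set of weights. We have also kept the action set finite, whereas continuous covariates lead to convex bodies other than polytopes.

\section*{Appendix}

\paragraph{Preliminaries.}
We use three facts about the limit experiment.

First, translating $A$ does not change regret. Let $E$ be the span of the differences of elements of $A$. The loss depends on $h$ only through its projection onto $E$, and the MES rule uses only the projection of $X$. For $h\in E$, the remaining part of $X$ is independent noise. Hence $\bar R_r$ and $V_r$ are unchanged if we replace $\R^d$ by $E$. All claims are trivial when $P$ is a point, so we may assume when convenient that $P$ has nonempty interior in $\R^p$, with $p\ge1$.

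Second, the set of rules is convex and weak$^*$ compact in $L^\infty$, and $R(\delta,h)$ is affine and weak$^*$ continuous in $\delta$. The minimax theorem of Fan (1953) allows us to exchange minimum and supremum for a function that is affine in two arguments ranging over convex sets, if one set is compact and the function is continuous on it. Thus a minimax rule exists, and
\begin{equation}\label{eq:mm}
V_r=\sup_\lambda\ \min_\delta\int R(\delta,h)\,\lambda(dh),
\end{equation}
where $\lambda$ ranges over finitely supported priors on $B_r$.

Third, if $b$ maximizes $a'h$, then $(b-a(X))'h\le(a(X)-b)'Z\le\sigma(Z)-b'Z$. The continuous function $R$ therefore satisfies
\begin{equation}\label{eq:width}
0\le R(h)\le E\,\sigma(Z).
\end{equation}

\paragraph{Proof of Lemma \ref{lem:limit}.}
Let $X_n:=I_0^{1/2}\sqrt n(\hat\theta_n-\theta_0)$. By Assumption \ref{as:1}, the log likelihood ratio of $\theta_n(h)$ to $\theta_0$ is $h'X_n-|h|^2/2+o_P(1)$, and $X_n\rightsquigarrow N(h,I)$ under $\theta_n(h)$. By Assumption \ref{as:2},
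\[
\sqrt nR_n(\delta_n,\theta_n(h))=\textstyle\sum_m\{\sigma(h)-a_m'h\}\Pr_{\theta_n(h)}(\delta_n=m)+o(1).
\]
Also $\sqrt n\{U(m,\hat\theta_n)-U(m,\theta_0)\}=a_m'X_n+o_P(1)$. So the vector $a_m$ selected by the MES rule converges in law to $a(X)$, and \eqref{eq:crit} equals $\bar R_r$.

Take any sequence of rules and a finite set $H$. Along a subsequence, the action probabilities converge for all $h\in H$. By the asymptotic representation theorem (van der Vaart, 1998, Theorems 9.3 and 9.4), their limits are the action probabilities of a rule in the limit experiment. The $\limsup$ in \eqref{eq:crit} is thus at least $\min_\delta\max_{h\in H}R(\delta,h)$. The supremum of this over $H$ is $V_r$ by \eqref{eq:mm}.

Finally, let $\delta$ be minimax, and take continuous rules $\delta^{(i)}\to\delta$ in $L^1(N(0,I))$. If $i_n\to\infty$ slowly enough, then $(\delta^{(i_n)}(X_n),X_n)\rightsquigarrow(\delta(Z),Z)$ under $\theta_0$. Le Cam's third lemma gives $E_{\theta_n(h)}\delta^{(i_n)}(X_n)\to E_h\delta(X)$ for every $h$. This sequence attains $V_r$.\hfill$\square$

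\paragraph{Proof of Lemma \ref{lem:bal}.}
(i) The posterior mean of $h$ given $X=x$ is a positive multiple of the real analytic function
\[
M(x):=\int h\exp(h'x-|h|^2/2)\,\lambda(dh).
\]
The MES rule is Bayes if and only if $a(x)$ maximizes $a'M(x)$ for almost every $x$. By uniqueness of Laplace transforms, $\lambda$ is balanced if and only if $e'M(x)=0$ on $e^\perp$ for each edge direction $e$.

Suppose that $\lambda$ is balanced. The function $t\mapsto e'M(x+te)$ has a nonnegative derivative, so $e'x>0$ implies $e'M(x)\ge0$. If $a$ is the unique maximizer at $x$, then $(a-b)'x>0$ for every adjacent vertex $b$, and hence $(a-b)'M(x)\ge0$. A vertex that is at least as good as all its neighbors maximizes a linear function over the polytope. So the MES rule is Bayes.

Conversely, suppose that it is Bayes. For a vertex $a$, the cone $C_a:=\{x:a'x=\sigma(x)\}$ is the closure of its interior, on which $a(x)=a$. By continuity, $a'M(x)=\sigma(M(x))$ for all $x\in C_a$. For an edge $[a,b]$ with direction $e$, it follows that $e'M=0$ on $C_a\cap C_b$. This set has nonempty relative interior in $e^\perp$. By analyticity, $e'M=0$ on all of $e^\perp$.

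(ii) The set of maximizers is nonempty and compact. A balanced prior on it has Bayes risk $\bar R_r$ by (i), so $V_r=\bar R_r$.

Conversely, let $V_r=\bar R_r$. By \eqref{eq:mm}, there are priors $\lambda_i$ on $B_r$ whose Bayes risks tend to $\bar R_r$. Then $\int R\,d\lambda_i\to\bar R_r$. The set $\{h\in B_r:R(h)\ge\bar R_r-\eta\}$ is bounded for some $\eta>0$, and its $\lambda_i$-probability tends to one. So a subsequence converges weakly to a prior $\lambda$, which is supported on the maximizers.

If the MES rule were not Bayes for $\lambda$, we could strictly lower its average regret by changing it on a bounded set of $x$. For the changed rule $\delta$, the function $D(h):=R(\delta,h)-R(h)$ is bounded and continuous, and $\int D\,d\lambda<0$. The Bayes risk of $\lambda_i$ is at most $\bar R_r+\int D\,d\lambda_i$, whose limit is below $\bar R_r$. This is a contradiction, so $\lambda$ is balanced by (i).\hfill$\square$

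\paragraph{Proof of Theorem \ref{thm:main}.}
For a unit vector $e$, write $T_ex:=x-2(e'x)e$. The implication (i)$\Rightarrow$(ii) is immediate.

\medskip\noindent\emph{(iii)$\Rightarrow$(i) and (iv).}
Take $P$ with nonempty interior. The bisector reflections permute the vertices, so they fix the average of the vertices, which we place at the origin. They are then the maps $T_e$ for the edge directions $e$. The group $G$ they generate is finite, because its elements are determined by how they permute the vertices. The edge graph of a polytope is connected, so $G$ is transitive on the vertices. This gives (iv).

Fix $h\in B_r$. The uniform prior on the orbit $Gh\subset B_r$ is invariant under each $T_e$, and is therefore balanced. Since $G$ preserves $P$ and the law of $Z$, the function $R$ is constant on the orbit. By Lemma \ref{lem:bal}(i), the Bayes risk of this prior is $R(h)$. Hence $V_r\ge R(h)$ for every $h\in B_r$, which gives (i).

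\medskip\noindent\emph{(iv)$\Rightarrow$(iii).}
The mirrors of the group cut the space into chambers, and each closed chamber meets each orbit exactly once (Humphreys, 1990, Theorem 1.12). Let $x$ lie on no mirror, and let the vertex $c$ maximize $c'x$. For each reflection $T_e$ in the group,
\[
0\le c'x-(T_ec)'x=2(e'c)(e'x).
\]
So $c$ lies in the closed chamber containing $x$ and is unique. Consequently, for an edge $[a,b]$, the set $C_a\cap C_b$ is covered by the finitely many mirrors. It has nonempty relative interior in $(a-b)^\perp$, so this hyperplane is a mirror. Since $|a|=|b|$, it is the bisector of the edge.

\medskip\noindent\emph{(ii)$\Rightarrow$(iii).}
Take $P$ with nonempty interior, and translate it so that $E\,a(Z)=0$. Every vertex is chosen with positive probability, so the origin is interior to $P$. Thus $c_0:=\min_{|v|=1}\sigma(v)>0$. Let $C$ be the largest norm of a vertex.

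\smallskip\noindent\textbf{Step 1:} \emph{For small $r$, the maximizers lie on the boundary of $B_r$.}
Let $\beta(h):=E\,a(h+Z)$. This function is smooth, $\beta(0)=0$, and its derivative $E[a(h+Z)Z']$ has operator norm at most $C$. For $|v|=1$ and $t>0$ we have $R(tv)=t\sigma(v)-t\,v'\beta(tv)$. Therefore
\begin{equation}\label{eq:small}
\frac{d}{dt}R(tv)\ge c_0-2Ct,\qquad \Big|\frac{R(tv)}{t}-\sigma(v)\Big|\le Ct.
\end{equation}
If $r<c_0/(2C)$, the first inequality shows that every maximizer over $B_r$ has the form $rv$ with $|v|=1$. The maximum of $\sigma$ on the unit sphere is $C$, so the second inequality gives $\sigma(v)\ge C-2Cr$.

\smallskip\noindent\textbf{Step 2:} \emph{A least favorable prior is invariant under every edge reflection.}
Let the MES rule be minimax at such an $r$. Lemma \ref{lem:bal}(ii) gives a balanced prior $\lambda_r$ on the maximizers. Fix an edge direction $e$. Each of the hemispheres $\{|h|=r,\ e'h>0\}$ and $\{|h|=r,\ e'h<0\}$ projects homeomorphically onto $\{y\in e^\perp:|y|<r\}$. On both hemispheres,
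\[
|e'h|\exp(-|h|^2/2)=(r^2-|y|^2)^{1/2}\exp(-r^2/2),
\]
which is the same positive function of $y$. Balance thus implies that the restrictions of $\lambda_r$ to the two hemispheres have the same projection. The equator is fixed by $T_e$, so $\lambda_r$ is invariant under $T_e$.

\smallskip\noindent\textbf{Step 3:} \emph{Some set of vertices is invariant under every edge reflection.}
Rescale $\lambda_r$ by the factor $C/r$, and let $r\to0$ along the sequence in (ii). A subsequence converges weakly to a probability measure on the sphere of radius $C$. This measure is invariant under $T_e$ for every edge direction $e$, and so is its support $O$. By Step 1, each $x\in O$ satisfies $\sigma(x)=C^2$. By the Cauchy--Schwarz inequality, such an $x$ is itself a vertex of norm $C$.

\smallskip\noindent\textbf{Step 4:} \emph{This set contains all the vertices.}
Let $a\in O$, and let $[a,b]$ be an edge with direction $e$. Since $|b|\le|a|$ and $b\ne a$, we have $a'(a-b)>0$, so $T_ea\ne a$. The point $T_ea$ belongs to $O$, so it is a vertex, and it lies on the line through $a$ and $b$. That line contains only two vertices. Hence $b=T_ea\in O$. The edge graph is connected and $O$ is nonempty, so $O$ is the whole vertex set. For every edge, $T_e$ then exchanges its endpoints and permutes the vertices. Thus $P$ is reflective.\hfill$\square$

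\paragraph{Proof of Corollary \ref{cor:root}.}
Translate $P$ to $\sum_j[-g_j/2,g_j/2]$. The face that maximizes $a'x$ is a translate of the sum of the segments with $g_j'x=0$. So the edge vectors are exactly the $\pm g_j$. Let $T_j$ be the linear reflection along $g_j$.

If $P$ is reflective, then $T_j$ is the linear part of a symmetry of $P$, so it permutes the edge vectors. Conversely, if $T_j$ permutes $\{\pm g_k\}$, it preserves $P$. It also fixes any $x$ that exposes an edge parallel to $g_j$. It therefore maps that edge to itself and reverses it, so it is the bisector reflection. Theorem \ref{thm:main} gives the first claim.

For pairwise contrasts, take three actions, with contrasts $x+y+z=0$. By affine independence, their plane contains no other contrast. Under the root condition, the reflection of $y$ along $x$ must be $y$ or $\pm z$. In the first case $x\perp y$, and $z$ is reflected to $x-y$, which is not a contrast. So $|y|=|z|$. Thus every triangle is equilateral and all contrasts have the same length. Conversely, the bisector reflections of a regular simplex permute its vertices, and their linear parts permute its edge vectors.\hfill$\square$

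\paragraph{Proof of Corollary \ref{cor:social}.}
A regular simplex is reflective, which gives sufficiency.

For necessity, let $A_k$ be the set of gradients of the actions at ratio $\pi_k$. The samples are independent and have separate parameters, so the $A_k$ lie in mutually orthogonal subspaces $E_k$. Adding a constant to all means at one ratio adds that constant to the welfare of each of its actions. Hence there is $\ell_k\in E_k$ with $a'\ell_k=1$ on $A_k$.

Let $a\in A_k$ and $c\in A_j$ be vertices, with $j\ne k$. Choose the components of $h$ in $E_k$ and $E_j$ so that $a$ and $c$ are uniquely best within their ratios. By adding multiples of the vectors $\ell_i$, we can make $a$ and $c$ tie and make all other ratios worse. So $[a,c]$ is an edge.

Suppose that $P$ is reflective. The reflection of a third vertex $b$ in the bisector of this edge is a vertex $b+t(c-a)$, which must lie in a single subspace $E_i$. Suppose that $t\ne0$. If $b$ belongs to a third ratio, this point has three nonzero components, which is impossible. If $b\in A_k$, we need $b=ta$, and applying $\ell_k$ gives $b=a$, a contradiction. The case $b\in A_j$ is symmetric. Hence $t=0$, and $|b-a|=|b-c|$ by \eqref{eq:refl}.

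The ratio of $b$ differs from that of $a$ or that of $c$. Applying the same conclusion to that pair shows that the triangle $abc$ is equilateral. Thus every triangle of vertices that meets two ratios is equilateral. Any two further vertices $b,\tilde b$ form such a triangle with $a$ or with $c$, so $|b-\tilde b|=|a-c|$ as well.\hfill$\square$

\medskip
The next lemma is used for Proposition \ref{prop:counter} and Theorem \ref{thm:generic}. Under additive loss we may assume that the $u_j$ span $\R^p$, and
\[
R(h)=\textstyle\sum_jw_j\psi(u_j'h).
\]

\begin{lemma}\label{lem:partner}
Under additive loss, $R$ attains its maximum on $\R^p$, and every maximizer has $u_j'h\ne0$ for all $j$. If the MES rule is minimax at $r=\infty$, there is a maximizer $h$ with the following property. For each $j$, some maximizer $\tilde h=h-tu_j$ has $(u_j'h)(u_j'\tilde h)<0$.
\end{lemma}

\begin{proof}
Suppose that $R(h_i)\to\bar R_\infty$ and $|h_i|\to\infty$. Along a subsequence, $u_j'h_i$ converges for $j$ in a proper subset $I$ of the indices, and $|u_j'h_i|\to\infty$ for the others. The range of a linear map is closed, so some $h$ realizes the limits for $j\in I$. Take $k\notin I$. The vector $u_k$ is outside the span of $\{u_j:j\in I\}$, so we may also arrange that $u_k'h\neq0$. Then $R(h)>\lim R(h_i)$, which is impossible. Thus maximizing sequences are bounded.

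If $u_j'h=0$, the one-sided derivatives of $R$ at $h$ in the directions $u_j$ and $-u_j$ add up to at least $w_j>0$. Such a point is not a maximizer.

If the MES rule is minimax, Lemma \ref{lem:bal}(ii) gives a balanced prior on the maximizers. For each $j$, its support splits into two compact sets according to the sign of $u_j'h$. By balance, these sets have the same projection onto $u_j^\perp$. Any point of the support therefore has the stated property.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:counter}.}
Let $y_1$ and $y_2$ be the local welfare of the first two ratios relative to the third. As $\zeta\to0$, the regret of the MES rule converges uniformly to
\[
F(y)=\psi(y_1)+\psi(y_2)+\sqrt2\,\psi\big((y_1-y_2)/\sqrt2\big).
\]
We have $F(0.6,-0.6)>0.5667$, so for small $\zeta$ every maximizer has $F(y)>0.5665$. Since $\psi<0.17$ and $(2+\sqrt2)\times0.17<0.5805$, all three values of $\psi$ must then exceed $0.156$. But $\psi(0.5)<0.155$ and $\psi(1.1)<0.150$. Hence $|y_1|$, $|y_2|$ and $|y_1-y_2|/\sqrt2$ all lie in $(0.5,1.1)$. If $y_1$ and $y_2$ had the same sign, we would have $|y_1-y_2|<0.6$. So every maximizer has $y_1y_2<0$.

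If the MES rule were minimax, Lemma \ref{lem:partner} would give two maximizers with opposite signs of $y_1$ that differ along the gradient of $y_1$. Along that direction, $y_2$ changes by $\zeta/(1+\zeta)$ times the change in $y_1$. For small $\zeta$ it keeps its sign, which is a contradiction.\hfill$\square$

\paragraph{Proof of Theorem \ref{thm:generic}.}
Orthogonal vectors satisfy the condition of Corollary \ref{cor:root}, which gives the first claim. Now fix $j,k$ with $\rho:=u_j'u_k\ne0$, so that $0<|\rho|<1$. Let $N_{jk}$ be the set of $h$ for which some $t\ne0$ satisfies
\[
\psi(u_j'h-t)=\psi(u_j'h),\qquad \psi(u_k'h-\rho t)=\psi(u_k'h).
\]
Put $N:=N_{jk}\cap N_{kj}$. These sets are $\sigma$-compact and do not depend on $w$.

\smallskip\noindent\textbf{Step 1:} \emph{No point with $|u_j'h|=|u_k'h|=\tau$ belongs to $N$.}
At such a point the two equations give $|t|=2\tau$ and $|\rho t|=2\tau$, contradicting $|\rho|<1$. If the $u_i$ are linearly independent, every maximizer has $|u_i'h|=\tau$ for all $i$. Lemma \ref{lem:partner} then rules out minimaxity for every $w$.

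\smallskip\noindent\textbf{Step 2:} \emph{For almost every $w$, minimaxity requires a critical point in $N$.}
The maximum regret is a finite convex function of $w$, so it is differentiable almost everywhere. Each maximizer $h$ supplies the subgradient $(\psi(u_i'h))_{i\le J}$. At a point of differentiability, this vector is therefore the same for all maximizers. If the MES rule is minimax there, Lemma \ref{lem:partner} gives $h\in N$ with all $u_i'h\ne0$ and
\begin{equation}\label{eq:foc}
\textstyle\sum_iw_i\psi'(u_i'h)\,u_i=0.
\end{equation}
It remains to show that the weights admitting such an $h$ form a null set.

\smallskip\noindent\textbf{Step 3:} \emph{Counting dimensions.}
The points with all $u_i'h\ne0$ are partitioned into finitely many sets
\[
H=\{h:\ u_i'h=\epsilon_i\tau\text{ for }i\notin I,\ \ u_i'h\notin\{0,\pm\tau\}\text{ for }i\in I\},
\]
indexed by a subset $I$ and signs $\epsilon_i$. Fix a nonempty one. Let $E_1$ be the span of $\{u_i:i\in I\}$, let $E_0$ be the span of the remaining $u_i$, and put $q:=\dim E_1$. Then $H$ is relatively open in a translate of $E_0^\perp$, and $\dim H=p-\dim E_0\le q$.

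On $H$, the coefficient $\psi'(u_i'h)$ is nonzero exactly when $i\in I$. Choose a basis of $E_1$ among these $u_i$. Equation \eqref{eq:foc} expresses the corresponding $q$ weights as smooth functions of $h$ and the other $J-q$ weights. The weights in question thus lie in the image of $(N\cap H)\times\R^{J-q}$ under a smooth map from $H\times\R^{J-q}$ to $\R^J$. This image is null if $\dim H<q$. It is also null if $\dim H=q$ and $N\cap H$ is null in $H$.

\smallskip\noindent\textbf{Step 4:} \emph{If $\dim H=q$, then $N\cap H$ is null in $H$.}
In this case $E_0\cap E_1=\{0\}$. If neither $j$ nor $k$ is in $I$, then $N\cap H$ is empty by Step 1. Otherwise assume by symmetry that $k\in I$. Since $u_j$ and $u_k$ are not parallel, $u_k$ lies outside the span of $E_0$ and $u_j$. So some direction $v\in E_0^\perp$ has $u_j'v=0$ and $u_k'v\ne0$.

On a line in direction $v$, the value $u_j'h$ is constant, and the first equation defining $N_{jk}$ allows at most three values of $t$. For each of them, $z\mapsto\psi(z-\rho t)-\psi(z)$ is continuous, analytic away from $0$ and $\rho t$, and nonzero at these two points. It therefore has countably many zeros. Each such line meets $N_{jk}$ in a countable set, and Fubini's theorem completes the proof.\hfill$\square$

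\paragraph{Proof of Theorem \ref{thm:many}.}
The estimated welfare of any action at ratio $\pi_k$ has variance $\pi_kv_{k1}+(1-\pi_k)v_{k0}$. Let $\omega^2$ be the largest of these numbers, which does not depend on $L$.

(i) Let $W_k$ be the largest estimation error among the actions at ratio $\pi_k$. The variance of a maximum of jointly Gaussian variables is at most the largest of their variances (Boucheron, Lugosi and Massart, 2013, Theorem 5.8), so $\mathrm{Var}(W_k)\le\omega^2$. For $k\notin\mathcal K$ we have $EW_k=0$. For $k\in\mathcal K$, $EW_k$ is $s_k/\sqrt L$ times the expected sum of the $\pi_kL$ largest of $L$ independent standard normal variables. By the law of large numbers and uniform integrability,
\[
EW_k=(1+o(1))\sqrt L\,s_k\varphi(\Phi^{-1}(\pi_k)).
\]
Put $W^*:=\max_kEW_k$. By \eqref{eq:width}, $\bar R_\infty\le E\max_kW_k\le W^*+K\omega$.

For the lower bound, fix $\epsilon\in(0,1)$. Set all means at ratio zero to $(1-\epsilon)W^*$ and all other means to zero. By Chebyshev's inequality, the MES rule selects ratio zero with probability tending to zero. Its regret is thus $(1-\epsilon-o(1))W^*$.

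(ii) For $k\in\mathcal K$, let $R^{(k)}$ be the maximum regret of empirical success when only ratio $\pi_k$ is available, and put $R^*:=\max_{k\in\mathcal K}R^{(k)}$. The gradients in that problem are a common translate of the vectors $s_kL^{-1/2}\sum_{l\in S}e_l$, with orthonormal $e_l$. These form an orbit of the permutation group, so $R^{(k)}$ is the minimax value by Theorem \ref{thm:main}.

Any finitely supported prior for that problem extends to the full problem with the same Bayes risk, by fixing all other means at a sufficiently low value. Hence $V_\infty\ge R^*$ by \eqref{eq:mm}. Moreover, the prior $N(0,I)$ in standardized coordinates has posterior mean $X/2$ and Bayes risk $(1-2^{-1/2})E\sigma(Z)\ge(1-2^{-1/2})W^*$. Together with (i), this shows that $V_\infty$ has exact order $\sqrt L$.

Put $\eta:=L^{-1/3}$. The two parts of the sample are independent, with variances inflated by $(1-\eta)^{-1}$ and $\eta^{-1}$. By scaling, the candidate at the optimal ratio has expected regret at most $(1-\eta)^{-1/2}R^*$. Given the candidates, \eqref{eq:width} bounds the expected loss from the second step by $\omega(2\log K/\eta)^{1/2}$. The maximum regret of the two-step rule is therefore at most $R^*+O(L^{1/6})$, and
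\begin{equation}\label{eq:sandwich}
R^*\le V_\infty\le R^*+O(L^{1/6}).
\end{equation}

It remains to bound $R^{(k)}$. Standardize the cell effects to $\xi_l$, with estimates $Y_l=\xi_l+Z_l$. Let $S^*$ be an optimal set, and write the selected set as $\hat S=\{l:Y_l>\hat t\}$. The two sets have the same size. In units of $s_k/\sqrt L$, the loss is
\[
\sum_{l\in S^*}(\xi_l-\hat t)-\sum_{l\in\hat S}(\xi_l-\hat t)\le\sup_t\sum_lf_l(t),
\qquad f_l(t):=(\xi_l-t)_+-(\xi_l-t)\one\{Y_l>t\}.
\]
For fixed $t$, we have $Ef_l(t)=\psi(\xi_l-t)\le\psi(\tau)$ and $0\le f_l(t)\le|Z_l|$. By symmetrization with independent random signs $\epsilon_l$, the expected loss is at most
\[
L\psi(\tau)+2E\sup_t\sum_l\epsilon_lf_l(t).
\]
Given $Z$, the vector $(f_l(t))_l$ is affine between the $2L$ points $\xi_l,Y_l$ and vanishes outside their range. The supremum is thus a maximum over at most $6L$ vectors, namely the values and one-sided limits at these points. Each has norm at most $|Z|$. The sub-Gaussian maximal inequality bounds the second term by $2\{2L\log(6L)\}^{1/2}$, uniformly in $\xi$. Hence $R^{(k)}\le(1+o(1))\sqrt L\,s_k\psi(\tau)$.

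(iii) For $\pi_k=1/2$, let half of the $\xi_l$ equal $\tau$ and the rest equal $-\tau$. The sample median of the $Y_l$ tends to zero in probability, so the untreated fraction of the cells with $\xi_l=\tau$ tends to $\Phi(-\tau)$. Each such cell is replaced by one whose effect is lower by $2\tau$. Thus $R^{(k)}=(1+o(1))\sqrt L\,s_k\psi(\tau)$. The claim follows from (i) and \eqref{eq:sandwich}.\hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, I., T. Kitagawa, and A. McCloskey (2024). Inference on winners. \emph{Quarterly Journal of Economics} 139, 305--358.
\item Athey, S. and S. Wager (2021). Policy learning with observational data. \emph{Econometrica} 89, 133--161.
\item Bahadur, R. R. and L. A. Goodman (1952). Impartial decision rules and sufficient statistics. \emph{Annals of Mathematical Statistics} 23, 553--562.
\item Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
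\item Chen, H. and P. Guggenberger (2025). A note on minimax regret rules with multiple treatments in finite samples. \emph{Econometric Theory}.
\item Coxeter, H. S. M. (1934). Discrete groups generated by reflections. \emph{Annals of Mathematics} 35, 588--621.
\item Cr\'epon, B., E. Duflo, M. Gurgand, R. Rathelot, and P. Zamora (2013). Do labor market policies have displacement effects? Evidence from a clustered randomized experiment. \emph{Quarterly Journal of Economics} 128, 531--580.
\item Eaton, M. L. (1967). Some optimum properties of ranking procedures. \emph{Annals of Mathematical Statistics} 38, 124--137.
\item Eaton, M. L. and M. D. Perlman (1977). Reflection groups, generalized Schur functions, and the geometry of majorization. \emph{Annals of Probability} 5, 829--860.
\item Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39, 42--47.
\item Han, S., J. Owusu, and Y. Shin (2022). Statistical treatment rules under social interaction. arXiv preprint, September 2022.
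\item Hirano, K. and J. R. Porter (2009). Asymptotics for statistical treatment rules. \emph{Econometrica} 77, 1683--1701.
\item Humphreys, J. E. (1990). \emph{Reflection Groups and Coxeter Groups}. Cambridge University Press.
\item Joo, J. (2025). Selecting the best arm in one-shot multi-arm RCTs: The asymptotic minimax-regret decision framework for the best-population selection problem. arXiv:2509.03796.
\item Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.
\item Lehmann, E. L. (1957). A theory of some multiple decision problems, I. \emph{Annals of Mathematical Statistics} 28, 1--25.
\item Lehmann, E. L. (1966). On a theorem of Bahadur and Goodman. \emph{Annals of Mathematical Statistics} 37, 1--6.
\item Manecke, S. and R. Sanyal (2024). Inscribable fans I: Inscribed cones and virtual polytopes. \emph{Mathematika} 70.
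\item Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica} 72, 1221--1246.
\item Manski, C. F. (2013). Identification of treatment response with social interactions. \emph{Econometrics Journal} 16, S1--S23.
\item Steerneman, A. G. M. (1990). G-majorization, group-induced cone orderings, and reflection groups. \emph{Linear Algebra and its Applications} 127, 107--119.
\item Stoye, J. (2009). Minimax regret treatment choice with finite samples. \emph{Journal of Econometrics} 151, 70--81.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Viviano, D. (2025). Policy targeting under network interference. \emph{Review of Economic Studies} 92.
\item Viviano, D. and J. Rudder (2026). Policy design in experiments with unknown interference. arXiv:2011.08174.
\end{list}

\end{document}
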